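# The Worst Case of Greedy Policy Iteration for Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of iterations of policy iteration on deterministic Markov decision processes with $n$ states and $k$ actions per state. For Howard's rule, which moves every state to a best action at once, the known bounds are $2^{\Omega(n)}$ and about $(k/e)^n$. Our main result closes this gap: the rule stops after fewer than $n2^n$ iterations, whatever the number of actions, the rewards and the discount factor. Its worst case is therefore $2^{\Theta(n)}$, uniformly in $k\ge2$. Bounds of the same order hold for average rewards, for turn-based games, and for transition probabilities with a fixed denominator. We also prove that simultaneous switching is essential. If states move to a best action one at a time, a run can have length $((1-o(1))k/e)^n$ for large $k$ and $n\ge k^3$, which matches the known upper bound for such rules.

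## 1 INTRODUCTION

Policy iteration (Howard, 1960) is one of the basic algorithms of planning and reinforcement learning. It alternates between evaluating a policy and replacing it by a greedy one. For a fixed discount factor, the number of iterations is polynomial (Ye, 2011; Hansen et al., 2013; Scherrer, 2016). Without that restriction it can be exponential (Fearnley, 2010; Hollanders et al., 2012), as it can for two-player games (Friedmann, 2011). With $n$ states and $k$ actions per state, the general upper bound is $O(k^n/n)$ (Mansour and Singh, 1999).

Deterministic Markov decision processes (DMDPs) have long been the test case for doing better. The simplex method with Dantzig's rule is strongly polynomial on them (Post and Ye, 2015). For Howard's rule the lower bounds remained quadratic (Hansen and Zwick, 2010; Asadi et al., 2025) until Zhong and Ye (2026) proved a bound of $2^{\Omega(n)}$. The best upper bound in terms of $n$ and $k$ is due to Goenka et al. (2022) and is about $(k/e)^n$ for large $k$. It counts the cycles of the transition graph, and it holds for every *max-gain* rule, that is, every rule that moves some of the improvable states to a best action. On dense instances, the exponent for Howard's rule was thus only known to lie between orders $n$ and $n\log n$. Goenka et al. call for tighter upper bounds on DMDPs. In the other direction, Ashutosh et al. (2020) construct runs of length $\Omega(k^{n/2})$ with arbitrary improving actions, and leave the max-gain case open.

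We determine how the worst case depends on $k$, both for Howard's rule and for the max-gain family. For Howard's rule it is $2^{\Theta(n)}$ for all $k\geq 2$. The reason is that a set of states can carry only one newly created cycle during an entire run, however many cycles pass through exactly those states. For the max-gain family, the base $k/e$ is asymptotically exact.

| Rule, on discounted DMDPs | Previous upper bound, large $k$ | This paper |
|---|---|---|
| Howard | $\mathrm{poly}(n,k)\,((1+o(1))k/e)^n$ | always fewer than $n2^n$ iterations |
| Max-gain family | the same | runs of length $((1-o(1))k/e)^n$ |

The upper bound uses a classical fact about assignments. When several choosers maximize against common prices, the number of choosers who pick each option determines the assignment up to ties (see, e.g., Aurenhammer et al., 1998). The resulting count of assignments appears in tropical geometry (Develin and Sturmfels, 2004), and it is proved through this injectivity by crepon et al. (2024, Lemma 5). We use a version that allows ties, and apply it to the cycles of a greedy policy.

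A different line of work restricts the numerical data. For instance, Mukherjee and Kalyanakrishnan (2025) prove a subexponential bound for DMDPs whose rewards have fixed bit size. Our upper bounds hold for arbitrary real rewards.

### 1.1 Setting

An MDP has a set $S$ of $n$ states and a discount factor $\gamma\in[0,1)$. Each state $s$ has its own finite nonempty set $A_s$ of actions. An action $a$ has a reward $r(a)\in\mathbb R$ and a distribution $P_a$ over next states. In a DMDP, $P_a$ is concentrated on one state $y(a)$, so actions are the edges of a directed multigraph.

A policy $\pi$ picks an action $\pi(s)\in A_s$ at each state. For $v\in\mathbb R^S$, let

$$q_v(a)=r(a)+\gamma\langle P_a,v\rangle,\qquad (T_\pi v)(s)=q_v(\pi(s)),\qquad (Tv)(s)=\max_{a\in A_s}q_v(a).$$

The value $V^\pi$ is the fixed point of $T_\pi$. An action is *greedy for $v$* if it maximizes $q_v$ at its state. In a DMDP, every trajectory of a policy reaches a cycle within $n-1$ steps. We regard a cycle as a set of actions, and call its set of states its *support*.

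### 1.2 Switching rules

A state $s$ is *improvable* under $\pi$ if $\pi(s)$ is not greedy for $V^\pi$. A *max-gain iteration* selects a nonempty set of improvable states and gives each of them an action that is greedy for $V^\pi$. *Howard's rule* selects all improvable states. Ties among the new actions may be broken arbitrarily.

Let $N_{\rm How}(n,k)$ and $N_{\rm mg}(n,k)$ be the largest numbers of iterations in a run of Howard's rule and in a max-gain run. The maxima are over all initial policies and all discounted DMDPs with $n$ states and at most $k$ actions per state. Requiring exactly $k$ actions changes nothing, since one can add copies of actions with smaller rewards.

Section 2 recalls the results that we use. Section 3 bounds $N_{\rm How}$ and extends the bound to other models. Section 4 constructs long max-gain runs.

## 2 KNOWN BOUNDS ON THE NUMBER OF ITERATIONS

The following two results are needed only to conclude that our bounds are tight.

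**Proposition 1 (Zhong and Ye, 2026, Theorem 2.1).** *Howard's rule can require $2^{\Omega(n)}$ iterations on discounted DMDPs with $n$ states and at most two actions per state.*

**Proposition 2 (Goenka et al., 2022).** *For $n,k\ge2$,*

$$N_{\rm mg}(n,k)\le \mathrm{poly}(n,k)\,\big((k+1)!\big)^{n/(k+1)}=\mathrm{poly}(n,k)\left(\Big(1+O\Big(\frac{\log k}{k}\Big)\Big)\frac ke\right)^n .$$

We also recall the monotonicity of policy iteration. Inequalities between vectors are coordinatewise. Since $T_\pi$ is a monotone contraction, iterating it gives

$$v\le T_\pi v\ \Longrightarrow\ T_\pi v\le V^\pi,\qquad\quad T_\pi v\le v\ \Longrightarrow\ V^\pi\le v. \tag{1}$$

Let $\pi_0,\dots,\pi_N$ be a run of Howard's rule and write $V_t=V^{\pi_t}$. *Iteration $t$* is the passage from $\pi_t$ to $\pi_{t+1}$. By (1), for $t<N$,

$$V_t\le TV_t=T_{\pi_{t+1}}V_t\le V_{t+1}. \tag{2}$$

The first inequality is strict exactly at the states that switch at iteration $t$.

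## 3 BOUNDING HOWARD'S RULE

We split the iterations into those that create a cycle and those that do not, and count each kind separately.

**Theorem 1 (Iteration complexity of Howard's rule).** *On every discounted DMDP with $n$ states, Howard's rule makes fewer than $n2^n$ iterations. Consequently $N_{\rm How}(n,k)=2^{\Theta(n)}$, with constants independent of $k\ge2$.*

This lowers the base of the exponential for every $k\ge3$. For $k=3$ the previous base was $24^{1/4}\approx2.21$. For $k=2$, the base $(1+\sqrt5)/2$, also due to Goenka et al., remains smaller than ours.

Define the *load* of a policy $\pi$ on a set $U$ of states as the vector $\sum_{s\in U}P_{\pi(s)}$. In a DMDP it records how many states of $U$ move to each state.

**Lemma 1 (Equal loads).** *Suppose that on $U$ the policy $\pi$ is greedy for $v$ and the policy $\pi'$ is greedy for $v'$. If they have the same load on $U$, then $\pi$ is also greedy for $v'$ on $U$, and $\sum_{s\in U}r(\pi(s))=\sum_{s\in U}r(\pi'(s))$.*

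*Proof.* Because the loads agree, for every $x\in\mathbb R^S$,

$$\sum_{s\in U}\big[q_x(\pi(s))-q_x(\pi'(s))\big]=\sum_{s\in U}\big[r(\pi(s))-r(\pi'(s))\big].$$

The right side does not depend on $x$. At $x=v$ every term on the left is nonnegative, and at $x=v'$ every term is nonpositive. Hence the sum is zero and every term vanishes at $x=v'$. ∎

### 3.1 Creating a cycle

Iteration $t$ *creates* a cycle if that cycle belongs to $\pi_{t+1}$ but not to $\pi_t$.

**Lemma 2 (One creation per support).** *In a run of Howard's rule on a DMDP, no two iterations create cycles with the same support.*

*Proof.* Let $t<t'$, and suppose that $\pi_{t+1}$ and $\pi_{t'+1}$ each have a cycle with support $U$. A cycle enters each of its states once, so both loads on $U$ equal the indicator vector of $U$. By Lemma 1, $\pi_{t+1}$ is greedy for $V_{t'}$ on $U$. Thus

$$V_{t'}\le TV_{t'}=T_{\pi_{t+1}}V_{t'}\quad\text{on }U.$$

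The set $U$ is closed under $\pi_{t+1}$. Therefore $T_{\pi_{t+1}}$ restricts to a monotone contraction on $\mathbb R^U$, whose fixed point is the restriction of $V_{t+1}$. Applying (1) to this restriction, and then (2), gives

$$TV_{t'}\le V_{t+1}\le V_{t'}\quad\text{on }U.$$

So no state of $U$ switches at iteration $t'$, and the cycle of $\pi_{t'+1}$ on $U$ already belongs to $\pi_{t'}$. ∎

*Example.* The complete digraph on $m$ states has $(m-1)!$ Hamiltonian cycles, and a bound based on counting cycles pays for each of them. They all have the same load. Only those of largest total reward can be greedy for any vector, and Howard's rule creates at most one of these.

### 3.2 Waiting for the next cycle

Call an iteration *quiet* if it creates no cycle. It is known that the length of a run is at most a polynomial times the number of cycles created (see Goenka et al., 2022, Section 4). We include a proof of the form that we need.

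**Lemma 3 (Quiet iterations).** *At most $n-1$ consecutive iterations are quiet.*

*Proof.* Suppose that iterations $t,\dots,t+n-1$ are quiet, and let $\pi=\pi_{t+n}$. Every cycle of $\pi$ belongs to $\pi_t$, so $V_{t+n}=V_t$ on these cycles. Every trajectory of $\pi$ is on a cycle after $n-1$ steps. Hence

$$V_{t+n}=T_\pi^{\,n-1}V_{t+n}=T_\pi^{\,n-1}V_t\le T^{n-1}V_t\le V_{t+n-1},$$

where the last step follows from (2) by induction. This contradicts the strict improvement at iteration $t+n-1$. ∎

*Proof of Theorem 1.* There are $2^n-1$ possible supports, so by Lemma 2 at most $2^n-1$ iterations create a cycle. They separate the other iterations into at most $2^n$ quiet stretches. Lemma 3 gives $N\le(2^n-1)+(n-1)2^n=n2^n-1$. The lower bound is Proposition 1. ∎

### 3.3 Extending the bound

In a turn-based stochastic game, the states of a subset $S_+$ belong to a maximizer and the others to a minimizer. A policy picks actions on $S_+$ only. At $s\notin S_+$, both $(T_\pi v)(s)$ and $(Tv)(s)$ are redefined as $\min_{a\in A_s}q_v(a)$. Then $V^\pi$ is the value of $\pi$ against a best response, and Howard's rule on $S_+$ is the usual strategy iteration. The operators are still monotone contractions, so (1) and (2) hold. An MDP is the case $S_+=S$.

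**Theorem 2 (Games and bounded denominators).** *Consider a discounted turn-based stochastic game with $n$ states in which every transition probability is a multiple of $1/D$, for an integer $D\geq 1$. The number of iterations of Howard's rule is at most*

$$\binom{D|S_+|+n-1}{n-1}\le\big(e(D+1)\big)^n .$$

*For deterministic games it is less than $4^n$.*

*Proof.* Suppose that $\pi_{t+1}$ and $\pi_{t'+1}$ have the same load on $S_+$, with $t<t'<N$. Lemma 1 gives $V_{t'}\le TV_{t'}=T_{\pi_{t+1}}V_{t'}$. By (1) and (2), $TV_{t'}\le V_{t+1}\le V_{t'}$. Then no state switches at iteration $t'$, a contradiction.

Hence $\pi_1,\dots,\pi_N$ have distinct loads. After multiplication by $D$, each load is a vector of $n$ nonnegative integers with sum $D|S_+|$. The binomial coefficient counts these vectors, and it is at most $\binom{(D+1)n}{n}$, which gives both estimates. ∎

These games include DMDPs, so their worst case is also $2^{\Theta(n)}$ for each fixed $D$. The theorem applies in particular to an empirical MDP built from $D$ sampled transitions per action.

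The argument also covers the average-reward criterion, under which policy iteration on a DMDP is Howard's algorithm for the maximum mean cycle. Appendix A describes the two standard versions of this algorithm and proves the following.

**Theorem 3 (Average rewards).** *On every DMDP with $n$ states, both versions of Howard's average-reward algorithm make fewer than $n2^{n+1}$ iterations.*

## 4 SWITCHING ONE STATE AT A TIME

Lemma 2 uses the fact that all actions of a cycle are greedy for one common vector. In a general max-gain run, they may have been chosen at different times. We show that this freedom is enough to attain the base in Proposition 2.

**Theorem 4 (Longest max-gain runs).** *There is an absolute constant $C$ such that, for all sufficiently large $k$ and all $n\ge k^3$,*

$$N_{\rm mg}(n,k)\ge\left(\Big(1-\frac{C\log^2k}{\sqrt k}\Big)\frac ke\right)^n .$$

*The run switches one state per iteration. Consequently $N_{\rm mg}(n,k)^{1/n}=(1+o(1))\,k/e$ as $k\to\infty$, uniformly in $n\ge k^3$.*

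The run implements a counter whose digits are Hamiltonian paths in cliques. The cliques are arranged in a ring, as in the graphs with many cycles given by Goenka et al. To rewrite a digit, we first copy it to a buffer, which takes its place on the cycle of the policy. The buffer plays a role similar to that of the partner states of Ashutosh et al. (2020). Each buffer serves many cliques, so that buffers use a vanishing fraction of the states.

### 4.1 Replacing values by heights

Each action $a$ will have an integer *rise* $c(a)$ and a nonnegative integer *weight* $w(a)$. Its reward is $r(a)=c(a)+\varepsilon w(a)$. We say that a policy $\pi$ has *heights* $H:S\to\mathbb Z$ if it has exactly one cycle and

$$H(s)=c(\pi(s))+H\big(y(\pi(s))\big)\quad\text{for all }s.$$

Its cycle then has total rise zero. The *score* of an action $a$ is $c(a)+H(y(a))$. The next lemma is proved in Appendix B.

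**Lemma 4 (Heights and weights).** *Given the rises and weights of a DMDP, there are $\varepsilon>0$ and $\gamma<1$ such that the following holds for every policy $\pi$ with heights.*

1. *If $a$ has a larger score than $a'$, then $q_{V^\pi}(a)>q_{V^\pi}(a')$.*
2. *Let $\pi'$ be a policy with heights that differs from $\pi$ only at $s$. If its cycle has the same length as that of $\pi$ and a larger total weight, then $q_{V^\pi}(\pi'(s))>V^\pi(s)$.*

### 4.2 Constructing the DMDP

Fix integers $m,d,R\ge2$, and put

$$B=Rd^2,\qquad \ell=\lfloor m\log_2(m+1)\rfloor+1,\qquad K=3d\ell+2,\qquad\Lambda=K^2+K.$$

For $0\le j<B$, the digit in position $j$ has scale $\lambda_j=B\,2^{\ell j}$.

The states are partitioned into *modules*. There are $B$ *blocks* $X_j$, indexed modulo $B$, and $R$ *buffers* $Y_j$, indexed modulo $R$. Each module has two distinguished states, its *top* and its *root*. Actions within a module are called *inner* and have rise $1$. Certain inner paths from the top to the root are called *routes*. All weights not specified below are zero.

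**Blocks.** For $0\le j<B$, the other states of $X_j$ are $z_1,\dots,z_m$. The inner actions are

- top $\to z_i$ and $z_i\to$ root, for all $i$;
- $z_i\to z_{i'}$ for $i\ne i'$, with weight $i'(m+1)^{i-1}\lambda_j$.

The routes are the $m!$ paths that visit every $z_i$ once. The weight of a route is $\delta\lambda_j$, where the expansion of $\delta$ in base $m+1$ lists the successor of each $z_i$. Distinct routes therefore give distinct values of $\delta$. The set $\Delta$ of these values does not depend on $j$, and

$$|\Delta|=m!,\qquad \Delta\subseteq\{0,\dots,2^\ell-2\}.$$

**Buffers.** For $Y_\rho$, fix a bijection $(u,u')\mapsto j(u,u')$ from $\{1,\dots,d\}^2$ onto the set of $j\in\{0,\dots,B-1\}$ with $j\equiv\rho\pmod R$. The other states of $Y_\rho$ are $x_{i,u}$ and $x'_{i,u',\beta}$, for $0\le i<\ell$, $1\le u,u'\le d$ and $\beta\in\{0,1\}$. For all values of the indices, the inner actions are

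- top $\to x_{\ell-1,u}$ and $x'_{0,u',\beta}\to$ root;
- $x_{i,u}\to x'_{i,u',\beta}$, with weight $\beta\,2^i\lambda_{j(u,u')}$;
- $x'_{i,u',\beta}\to x_{i-1,u}$, when $i\ge1$.

A route keeps $u$ and $u'$ fixed and chooses one bit $\beta$ at each level $i$. Thus, for $0\le j<B$ and every integer $0\le\sigma<2^\ell$, the buffer $Y_j$ has a route of weight $\sigma\lambda_j$.

Every module has at most $K$ states. All routes of a module have the same number $L<K$ of actions, namely $m+1$ in a block and $2\ell+1$ in a buffer.

**Outer actions.** For each $j$, the top of $X_{j-1}$ is called a *base* of $X_j$ and of $Y_j$. A block has one base and a buffer has $d^2$. Every state has one action leading to each base of its module. Number the non-root states of each module $1,2,\dots$ in any order. These actions have rise $iK$ from state number $i$, and rise $\Lambda-L$ from the root. Note that $iK<K^2<\Lambda-L$.

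Finally, for $0\le j<B$, the root of $X_{j+1}$ has a second action, its *gate*, which leads to the top of $Y_j$. The gate has weight $j$. Its rise is that of the root's other action minus $B\Lambda$.

The DMDP has $R\,(d^2(m+2)+K)$ states, and at most $\max\{m+1,\ d^2+2d\}$ actions per state.

A module is *built on the base $b$* along a route if the states of the route follow it to the root, while the root and all states off the route move to $b$. Its heights are then at most $H(b)+\Lambda$, with equality at the top. The following lemma is proved in Appendix C.

**Lemma 5 (Rebuilding a module).** *Let $\pi$ have heights $H$, and let $b$ be a base of a module $M$. Assume that:*

1. *$M$ does not meet the cycle of $\pi$, and no state outside $M$ moves into $M$;*
2. *$b$ is strictly higher than every state of $M$ and every other base of $M$;*
3. *if $M$ is a block, its root uses its gate.*

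*Then, for any route of $M$, a sequence of single-state max-gain iterations inside $M$ builds $M$ on $b$ along that route. The resulting policy has the same cycle, and has heights that agree with $H$ outside $M$.*

### 4.3 Moving the cycle

For an integer $t\ge0$, a *$t$-configuration* is a policy of the following form. Represent the blocks as $X_\tau$ with $t-B\le\tau<t$, and the buffers as $Y_\tau$ with $t-R<\tau\le t$. Each module of index $\tau$ is built on the top of $X_{\tau-1}$ along some route, except that the roots of $X_{t-B}$ and $X_{t-B+1}$ use their gates.

Such a policy has exactly one cycle, which runs through

$$Y_t\to X_{t-1}\to X_{t-2}\to\dots\to X_{t-B+1}\to Y_t .$$

Indeed, every buffer leads to one of these blocks because $R<B$, and the remaining block $X_{t-B}=X_t$ leads to $Y_{t-1}$. The length of the cycle is the same in all configurations.

The policy has heights: give each module of index $\tau$ the heights it would have on a base of height $\tau\Lambda$, so that its top has height $(\tau+1)\Lambda$. Only the two gates need checking. For $\tau\in\{t-B,t-B+1\}$, the gate of $X_\tau$ leads to the top of $Y_{\tau+B-1}$, which has height $(\tau+B)\Lambda$. The reduction of its rise by $B\Lambda$ compensates exactly.

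**Lemma 6 (Advancing a configuration).** *Start from a $t$-configuration, and choose new routes for $X_t$ and $Y_{t+1}$. Together with the other routes, they define a $(t+1)$-configuration. If its cycle has larger weight, then it can be reached by a nonempty sequence of single-state max-gain iterations.*

*Proof.* We proceed in three steps.

First we rebuild $X_t$ on the top of $X_{t-1}$, which has height $t\Lambda$. The block $X_t$ is off the cycle, its root uses its gate, and its heights are at most $(t-B+1)\Lambda<t\Lambda$. No buffer is built on it. No state of $X_{t+1}$ moves into it, because the root of $X_{t+1}$ uses its gate and all its other states are on its route. So Lemma 5 applies. Afterwards the top of $X_t$ has height $(t+1)\Lambda$ and is strictly higher than the tops of all other blocks.

Next we rebuild $Y_{t+1}$ on the top of $X_t$. The only gate now in use leads to $Y_t$, and $Y_t\neq Y_{t+1}$ because $R\ge2$. Hence $Y_{t+1}$ is off the cycle and no outside state moves into it. Its heights are at most $(t+2-R)\Lambda<(t+1)\Lambda$. Lemma 5 applies again, and puts its top at height $(t+2)\Lambda$.

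Last we switch the root of $X_{t+2}$ to its gate. The result is the required $(t+1)$-configuration. The first two steps left the cycle unchanged, so this switch is improving by part 2 of Lemma 4. The root has only two actions, so the switch is max-gain. ∎

### 4.4 Counting the iterations

*Proof of Theorem 4.* Consider a $t$-configuration with $j=t\bmod B$. Let the route of $X_i$ have weight $\delta_i\lambda_i$, and let the route of $Y_t$ have weight $\sigma\lambda_j$. The weight of the cycle is

$$W=j+\sigma\lambda_j+\sum_{i\ne j}\delta_i\lambda_i .$$

We start at $t=0$ with every $\delta_i=\min\Delta$ and with $\sigma=\delta_0+1$. To advance, we choose a new digit $\delta_j'$ for $X_j$, and a number $\sigma'$ for $Y_{t+1}$ at the next position, as follows.

- **If $j<B-1$ and $\sigma\le\max\Delta$,** let $\delta_j'$ be the least element of $\Delta$ that is at least $\sigma$, and let $\sigma'=\delta_{j+1}$. Then $W$ increases by $1+(\delta_j'-\sigma)\lambda_j\ge1$.
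- **If $j<B-1$ and $\sigma=\max\Delta+1$,** let $\delta_j'=\min\Delta$ and $\sigma'=\delta_{j+1}+1$. Then $W$ increases by $1+(\delta_j'-\sigma)\lambda_j+\lambda_{j+1}\ge1$, since $\sigma<2^\ell$.
- **If $j=B-1$ and $\sigma\le\max\Delta$,** choose $\delta_j'$ as in the first case, and let $\sigma'=\delta_0+1$. Then $W$ increases by at least $\lambda_0-(B-1)=1$.

In the remaining case we stop. We always have $\sigma'\le\max\Delta+1<2^\ell$, so the required routes exist and Lemma 6 applies.

These rules are addition with carry. Each group of $B$ advances replaces $(\delta_{B-1},\dots,\delta_0)$ by its lexicographic successor in $\Delta^B$, and we stop only when there is no successor. The run therefore has at least $B\big((m!)^B-1\big)\ge(m!)^B$ iterations.

Given $n\geq k^3$ with $k$ large, choose

$$m=k-1,\qquad d=\lfloor\sqrt{k+1}\rfloor-1,\qquad G=d^2(k+1)+K,\qquad R=\lfloor n/G\rfloor .$$

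Every state has at most $k$ actions. There are $RG\le n$ states, and adding isolated absorbing states brings this to $n$ without affecting the run. Since $\ell=O(k\log k)$, we have $G=d^2k\,(1+O(\log k/\sqrt k))=O(k^2)$. Hence $R\ge2$ and

$$B=Rd^2\ge\frac nk\Big(1-O\Big(\frac{\log k}{\sqrt k}\Big)\Big).$$

Stirling's formula gives $\ln((k-1)!)=k(\ln k-1)-O(\log k)$. Thus

$$\ln\big((m!)^B\big)\ge n\Big(\ln k-1-O\Big(\frac{\log^2k}{\sqrt k}\Big)\Big),$$

which is the stated bound. Proposition 2 gives the matching upper estimate, because $\mathrm{poly}(n,k)^{1/n}\to1$ in this range. ∎

## 5 CONCLUSION

On deterministic MDPs, the worst case of Howard's rule is $2^{\Theta(n)}$ for any number $k\geq 2$ of actions. The same order holds for discounted turn-based games whose transition probabilities have a fixed denominator. For the max-gain family, the base of the worst case is asymptotically $k/e$. An analysis that covers the whole family therefore cannot give the correct order for Howard's rule.

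Three questions remain. We have not determined the exact base for Howard's rule on DMDPs: is it $2$ when the number of actions is unrestricted? Must the base in Theorem 2 grow polynomially with $D$? And does a bound $2^{O(n)}$ survive when each action has its own discount factor, so that the cancellation used for cycles no longer holds?

## A Proof of Theorem 3: Average rewards

For a policy $\pi$, let $g^\pi(s)$ be the mean reward of the cycle reached from $s$. The bias $h^\pi$ solves

$$h^\pi(s)=r(\pi(s))-g^\pi(s)+h^\pi\big(y(\pi(s))\big).$$

Its additive constant on each cycle is fixed by any convention that depends only on that cycle, such as mean zero or value zero at the state of least index. Write $g_t$ and $h_t$ for the vectors of $\pi_t$. There are two kinds of step.

- In a *lexicographic step*, each state takes an action maximizing the pair $\big(g_t(y(a)),\ r(a)+h_t(y(a))\big)$ in lexicographic order.
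- In a *$g$-step*, each state takes an action maximizing $g_t(y(a))$.

In both, a state keeps its action if that action is a maximizer. The first version of the algorithm uses only lexicographic steps. The second uses a $g$-step if this changes the policy, and a lexicographic step otherwise. Both stop when a lexicographic step would change nothing.

**Monotonicity.** In either kind of step, $g_t$ is nondecreasing along the actions of $\pi_{t+1}$. It therefore equals a constant $\kappa$ on the support $U$ of any cycle of $\pi_{t+1}$. If the cycle belongs to $\pi_t$, its mean is $\kappa$.

Suppose instead that the cycle is newly created. Then one of its states switched without increasing $g_t(y(a))$, so the step is lexicographic. For each $s\in U$, the action $a=\pi_{t+1}(s)$ maximizes $r(a)+h_t(y(a))$ among the actions from $s$ into $U$. Comparing it with the previous action gives

$$r(a)+h_t(y(a))\ge\kappa+h_t(s),$$

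strictly if $s$ switched. Summing over $U$ shows that the mean of the new cycle exceeds $\kappa$. In all cases we obtain

$$g_{t+1}(s)\ge\max_{a\in A_s}g_t(y(a))\ge g_t(s)\quad\text{for all }s. \tag{3}$$

**Created cycles.** Suppose that iterations $t<t'$ create cycles with the same support $U$. Apply Lemma 1 with $v=h_t$, $v'=h_{t'}$ and $\gamma=1$, keeping at the states of $U$ only the actions into $U$. This is allowed because the proof of that lemma does not use $\gamma<1$. The two cycles have the same total reward, hence the same mean.

On the other hand, the mean of the second cycle exceeds $g_{t'}$ on $U$. By (3), $g_{t'}\ge g_{t+1}$, and on $U$ the latter is the mean of the first cycle. This is a contradiction. So at most $2^n-1$ iterations create a cycle.

**Quiet iterations.** Suppose that the $2n-1$ iterations $t,\dots,t+2n-2$ are quiet. Let $\bar g(s)$ be the largest value of $g_t$ at a state reachable from $s$ in the DMDP, including $s$ itself. For $t\le u\le t+2n-1$, all cycles of $\pi_u$ belong to $\pi_t$, so $g_u\le\bar g$. By (3), equality holds from $u_0=t+n-1$ onward. Since $\bar g$ does not increase along any action, the remaining steps of the stretch are lexicographic.

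Keep only the actions $a\in A_s$ with $\bar g(y(a))=\bar g(s)$. Define $T_\pi$ and $T$ on these actions with rewards $r(a)-\bar g(s)$ and $\gamma=1$. For $u_0\le u<u_0+n$, we have $h_u\le Th_u=T_{\pi_{u+1}}h_u$, with strict inequality at some state. The vectors $h_{u+1}$ and $h_u$ agree on the cycles of $\pi_{u+1}$, so

$$h_{u+1}=T_{\pi_{u+1}}^{\,n}h_u\ge Th_u .$$

Likewise, $h_{u_0+n}$ and $h_{u_0}$ agree on the cycles of $\pi_{u_0+n}$. Hence

$$h_{u_0+n}=T_{\pi_{u_0+n}}^{\,n-1}h_{u_0}\le T^{n-1}h_{u_0}\le h_{u_0+n-1},$$

which contradicts the strict increase at iteration $u_0+n-1$.

A quiet stretch thus has at most $2n-2$ iterations, and $N\le(2^n-1)+(2n-2)2^n<n2^{n+1}$. ∎

## B Proof of Lemma 4: Heights and weights

Let $\bar w\ge1$ bound all weights, and choose $0<\varepsilon<1/(2n\bar w)$. Let $\pi$ have heights $H$. Its cycle has total rise zero, so its mean reward $g^\pi$ is $\varepsilon$ times its mean weight and lies in $[0,\varepsilon\bar w]$. As $\gamma\to1$, we have $(1-\gamma)V^\pi(s)\to g^\pi$ at every state.

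Let $s'=y(\pi(s))$. Then

$$V^\pi(s)-V^\pi(s')=r(\pi(s))-(1-\gamma)V^\pi(s')\ \longrightarrow\ H(s)-H(s')+\varepsilon w(\pi(s))-g^\pi .$$

The limit is within $\varepsilon\bar w$ of $H(s)-H(s')$. Since $\pi$ has a single cycle, any two states are joined by an undirected path of at most $n-1$ of its actions. Thus, for any actions $a$ and $a'$, the difference $q_{V^\pi}(a)-q_{V^\pi}(a')$ has a limit within $n\varepsilon\bar w<1/2$ of the difference of their scores. Scores are integers, so part 1 holds for $\gamma$ close enough to $1$.

In part 2 we have $g^{\pi'}>g^\pi$, so $V^{\pi'}(s)>V^\pi(s)$ for $\gamma$ close enough to $1$. If we had $q_{V^\pi}(\pi'(s))\le V^\pi(s)$, then $T_{\pi'}V^\pi\le V^\pi$, and (1) would give $V^{\pi'}\le V^\pi$. This proves part 2.

There are finitely many policies, and heights are unique up to an additive constant. So one value of $\gamma$ works in all cases. ∎

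## C Proof of Lemma 5: Rebuilding a module

To *update* a state is to give it the action of strictly largest score. By part 1 of Lemma 4, an update either changes nothing or is a max-gain iteration. In each update below, the trajectory from the new successor avoids the updated state. So no cycle is created, and the policy continues to have heights. By assumption 1, the heights outside $M$ stay the same, and no trajectory can leave $M$ and return.

**Step 1: detaching the states.** We update the non-root states in the order of their numbers, and claim that each one moves to $b$. Consider the moment before state $i$ is updated, and any state of $M$.

- If its trajectory meets no updated state, it still has its original height, which is below $H(b)$.
- Otherwise it reaches an updated state by at most $K-2$ inner actions, because the root has no inner action. That updated state has height at most $H(b)+(i-1)K$.

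So all heights in $M$ are at most $H(b)+iK-2$, and every inner action has score at most $H(b)+iK-1$. The action from state $i$ to $b$ has score $H(b)+iK$. Its actions to other bases have smaller scores by assumption 2. This proves the claim. After Step 1, no state moves into any state of $M$.

**Step 2: raising the root.** The action from the root to $b$ has score $H(b)+\Lambda-L$, which exceeds the scores of its actions to other bases. If the root has a gate, then by assumption 3 the score of the gate is the root's original height, which is below $H(b)$. So updating the root moves it to $b$. The root is now higher than $H(b)+K^2$, and all other states of $M$ are lower than that.

**Step 3: laying the route.** Write the route as $s_L\to\dots\to s_1\to s_0$, where $s_0$ is the root. We update $s_1,\dots,s_L$ in this order. Just before $s_i$ is updated, the following hold by induction: no state moves into $s_i$, and $s_{i-1}$ is the unique highest state of $M$, with height $H(b)+\Lambda-L+i-1$.

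The action $s_i\to s_{i-1}$ therefore has a larger score than every other inner action of $s_i$. It also beats the outer actions of $s_i$, whose scores are below $H(b)+K^2$. Hence $s_i$ moves to $s_{i-1}$ and rises to one unit above it, and no other height changes. This continues the induction.

After the update of $s_L$, the module is built on $b$ along the chosen route. ∎
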